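# Locally Stable Assignments on Graphs: A Tilted Potential Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users are assigned to the vertices of a graph, and each user counts the neighbors she approves of. Two users within distance $d$ swap places if both gain. Aziz, Lisowski, Suzuki and Vollen asked which graphs guarantee an assignment with no such swap when $d=1$. Guarantees were known for cycles ($d=1$) and paths ($d\le2$). We prove a guarantee for every fixed $d$ on all sufficiently large bounded-degree graphs with sublinear separators. These include grids, and trees and planar graphs of bounded degree. Conversely, large bounded-degree expanders fail at some fixed $d$. The two results characterize the hereditary bounded-degree classes whose large members guarantee stability at every fixed range.

## I. Introduction

Users who share a network often improve their allocation by trading in pairs. When a user's reward depends only on her own resource, such trading comes to a stop. When it also depends on who holds the adjacent resources, as it does under interference, a swap affects bystanders and a stable allocation may not exist. We ask which topologies rule out this failure when only nearby users can trade.

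### A. Swaps and potentials

Avner and Mannor [1] study channel allocation by mutually agreed swaps. They prove convergence using a bounded integer potential, adapted from [2], which improves with every beneficial swap. Their argument relies on rewards being unaffected by other users' swaps.

We apply their idea to one group of users at a time. The group's potential is *tilted* by a location bonus that varies slowly across the graph. Over long distances the bonus confines the group to a prescribed region. Over the range of one swap it changes by less than one unit, so it cannot outweigh a real gain.

### B. Seat arrangement problems

Assignments with preferences over neighbors were formalized in [3]. Deciding whether a stable one exists is NP-hard on paths and cycles for general values [4]. Berriaud, Constantinescu and Wattenhofer [5] show that arbitrarily long cycles can be unstable even under binary preferences. For binary preferences on a path, they show that all swaps at distance at most two can be prevented. The same statement fails on the cycle of length five. Local swaps have also been studied in Schelling games [7].

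Aziz et al. [6] ask which classes of graphs guarantee stability against adjacent swaps under binary preferences. They prove that cycles do, and that $K_{t,t}$ does not for odd $t\ge3$. They also give a polynomial algorithm for distance two on paths. Their result for general graphs restricts the preferences. To our knowledge, no guarantee for arbitrary binary preferences was known for grids or bounded-degree trees, or for distance three on paths.

### C. Our contribution

We prove the following:

- A large bounded-degree graph with small separators has a locally stable assignment for every binary profile. Given the separator, one can be found in polynomial time (Theorem 1).
- Every large bounded-degree expander has a binary profile with no locally stable assignment, at a range independent of its size (Theorem 2).
- For hereditary bounded-degree classes, expanders are the only obstruction (Theorem 3).

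Several tools are borrowed. Potentials for symmetric preferences and sequential choice for acyclic preferences appear in [5], [6], [8]. Lemma 2 is a standard density increment argument (see [9]), and Lemma 3 is the greedy embedding of [10]. Leftover users are handled by absorption [11], and the overall plan resembles that of the bandwidth theorem [12]. The new steps are the layout lemma (Lemma 1), the way layouts are joined and completed, and the obstruction on expanders.

Section II gives the model. Sections III and IV describe the algorithm and its analysis. Section V treats expanders and gives the characterization, and Section VI discusses what remains open.

## II. Model and Formulation

### A. System

The system is a graph $G=(V,E)$ with $N$ vertices, called *seats*, and maximum degree at most $\Delta$. We write $\Gamma(x)$ for the set of neighbors of $x$, and $B(R,r)$ for the set of seats within distance $r$ of a seat or set $R$.

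### B. Users

There are $N$ users. A *profile* specifies the value $\mu(u,u')\in\{0,1\}$ that user $u$ gives to each other user $u'$. No symmetry is assumed. A *configuration* is a bijection $\pi$ from seats to users. The user at seat $x$ has utility
$$\sum_{y\in\Gamma(x)}\mu(\pi(x),\pi(y)).$$

### C. Performance measures

**Definition 1.** Two seats *block* if exchanging their users strictly increases the utilities of both. A configuration is *$d$-stable* if no two seats at distance at most $d$ block. The graph is *$d$-safe* if every profile has a $d$-stable configuration.

The case $d=1$ is the neighborhood stability of [6].

### D. Limited coordination

Two distinct seats are *close* if their distance is at most $d+1$. A user's gain from a permitted swap depends only on her values for the users at close seats. Throughout, we set
$$w=(d+1)(\Delta+1).$$

### E. Goal

We relate safety to two graph properties.

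**Definition 2.** Let $0<\varepsilon,\sigma<1$. The graph is *$\varepsilon$-separable* if there is a set $X$ of at most $\varepsilon N$ seats such that every component of $G-X$ has at most $\varepsilon N$ seats. It is a *$\sigma$-expander* if every set $T$ of at most $N/2$ seats has at least $\sigma|T|$ neighbors outside $T$.

An $\varepsilon$-separable graph necessarily has $N\ge1/\varepsilon$.

## III. Core–Collar–Body Algorithm

### A. Algorithm outline

The algorithm fills each region of the graph with users whose values follow a simple pattern locally. Ramsey's theorem supplies such users, but does not let us choose the pattern. The exact shape of a region is therefore fixed only after its pattern is known.

1. Set aside a small reserve of users and mark out a *core* around $X$. The core splits the other seats into small parts.
2. In each part, seat a *collar* of reserve users next to the core. Seat a *body* of other users beyond it, leaving many small empty *cavities*.
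3. Give each pair of cavities a *team* with one user fewer than the pair has seats.
4. Fill the core from the reserve.
5. Add one remaining user, a *guest*, to each team, and fill the cavities.

### B. Order of precedence

Stability is established in the order core, collar, body, cavity. Each region excludes blocking pairs within itself and with later regions. To allow this, the users of a region must give one common value to all close users of later regions. The collars are needed because the reserve may give different values to different bodies.

## IV. Analysis of the Algorithm

**Theorem 1.** *For all $\Delta,d\ge1$ there is $\varepsilon>0$ such that every $\varepsilon$-separable graph of maximum degree at most $\Delta$ is $d$-safe. For fixed $\Delta$ and $d$, a $d$-stable configuration can be computed from the graph, the profile and $X$ in polynomial time.*

The proof has two aspects: choosing regions that are stable under a given pattern, and finding users who realize that pattern. The lemmas are proved in the Appendix.

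### A. Stability and potential

In the first lemma, $O$ is the set of unavailable seats and $R$ is the set that the new region must cover.

**Lemma 1.** *There is $h=h(\Delta,d)$ with the following property. Let $O,R\subseteq V$ be disjoint, and let $(\varphi,\alpha,\beta,\gamma)\in\{0,1\}^4$. In polynomial time one can find a set $S$ with*
$$R\subseteq S\subseteq B(R,w)\setminus O,$$
*and levels $\ell:S\to\{1,\dots,h\}$ that differ on close seats, such that the following holds. Suppose a configuration satisfies, for every $x\in S$ and every $y$ close to $x$,*
$$
\mu(\pi(x),\pi(y))=
\begin{cases}
\varphi & y\in O,\\
\alpha & y\in S,\ \ell(y)>\ell(x),\\
\beta & y\in S,\ \ell(y)<\ell(x),\\
\gamma & y\notin O\cup S.
\end{cases}\tag{1}
$$
*Then no seats $x\in S$ and $x'\notin O$ at distance at most $d$ block.*

### B. Selecting users

The *color* of an ordered pair of users $(u,u')$ is $(\mu(u,u'),\mu(u',u))$. There are four colors. A pair $(A,A')$ of disjoint nonempty sets of users is *$\eta$-dense* in a color if at least $1/8$ of the pairs in $T\times T'$ have that color whenever
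$$T\subseteq A,\quad T'\subseteq A',\quad |T|\ge\eta|A|,\quad |T'|\ge\eta|A'|.$$
If a pair is $\eta c$-dense and each set is replaced by a subset of relative size at least $c$, the new pair is $\eta$-dense in the same color.

**Lemma 2.** *For all $k$ and $0<\eta<1$ there is $c(k,\eta)\in(0,1]$ such that any $k$ disjoint nonempty sets of users have subsets, each of relative size at least $c(k,\eta)$, every two of which are $\eta$-dense in some color. The subsets and colors can be found in polynomial time.*

A *constraint graph* has a set of users $A(x)$ attached to each vertex $x$. Each edge $xy$ has a required color, in which $(A(x),A(y))$ is $\eta$-dense.

Consider an injective assignment of users to some of the vertices, in which $x$ receives a member of $A(x)$. A *candidate* for an unassigned vertex $y$ is a member of $A(y)$, used or not, who has the required colors with the users at all assigned neighbors of $y$. The assignment is *good* if:

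- every edge between assigned vertices has its required color;
- every unassigned vertex $y$ with $t$ assigned neighbors has at least $8^{-t}|A(y)|$ candidates.

**Lemma 3.** *Suppose the constraint graph has maximum degree at most $D$, and $\eta=8^{-D}/(D+2)$. Let $x$ be unassigned in a good assignment that uses at most $\eta|A(x)|$ members of $A(x)$. Then $x$ can be assigned so that the assignment remains good.*

Adding unassigned vertices, or edges between unassigned vertices, also preserves goodness. We may therefore build the constraint graph in stages.

### C. Proof of Theorem 1

#### 1) Constants

Let $r(m)$ be the four-color Ramsey number of the complete graph on $m$ vertices. Every ball of radius $7w$ has at most $\kappa=(\Delta+1)^{7w}$ seats. Define, in order,
$$
\begin{gathered}
D=4\kappa^2,\qquad \eta=\frac{8^{-D}}{D+2},\qquad \delta=\frac1{10\kappa},\qquad L=h+2\kappa,\\
k_1=4^{4h}r(L),\qquad c_1=c(4h+k_1,\eta),\qquad \theta=\frac{\eta c_1\delta}{4k_1},\\
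k_0=r(5h),\qquad c_0=c(k_0,\eta c_1).
\end{gathered}
$$
Choose $\varepsilon\le\theta$ such that
$$\kappa\varepsilon\le\frac{\eta c_1c_0\delta}{2k_0}.\tag{2}$$
Since $N\ge1/\varepsilon$, by decreasing $\varepsilon$ we may assume that $N$ is large relative to all the constants defined before $\varepsilon$.

#### 2) The reserve and the core

Take $k_0$ disjoint sets of $\lfloor\delta N/k_0\rfloor$ users. By Lemma 2 and Ramsey's theorem, we obtain disjoint sets $A_1,\dots,A_{5h}$ and a color $(\alpha,\beta)$ such that $(A_i,A_{i'})$ is $\eta c_1$-dense in this color for all $i<i'$. Each set has at least $c_0\delta N/(2k_0)$ users. Their union is the *reserve*, and it has at most $\delta N$ users.

Apply Lemma 1 with
$$O=\emptyset,\qquad R=B(X,d),\qquad \text{values }(0,\alpha,\beta,\alpha).$$
The result is the core $S_0\subseteq B(X,2w)$. Begin the constraint graph with the core seats, attaching $A_i$ to each seat of level $i$. Join close seats, requiring color $(\alpha,\beta)$ from the lower level to the higher. These vertices stay unassigned until Step 5.

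#### 3) Parts and centers

Group the components of $G-X$ into at most $1/\theta+1$ groups of at most $2\theta N$ seats each. Deleting the core from these groups gives the *parts* $P_1,P_2,\dots$.

A path between different parts meets $X$, and both of its ends lie outside $B(X,d)$. Hence seats in different parts are never close.

By (2), at least $N/2$ seats lie outside $B(X,7w)$. Among them choose a maximal set of *centers* at pairwise distance greater than $5w$. There are at least $N/(2\kappa)$ centers. Pair them within each part, discarding at most one per part. As $N$ is large, the number $M$ of pairs satisfies
$$M\ge\frac{N}{5\kappa}=2\delta N.\tag{3}$$

For each center $p$, the ball $B(p,2w)$ lies in one part. Its distance from $B(X,4w)$, and from every other such ball, is greater than $w\ge d+1$.

#### 4) Filling one part

We process the parts in turn. A part $P_i$ containing $M_i$ pairs will use exactly $|P_i|-M_i$ users in this step. When we reach $P_j$, at least $M$ users are therefore unused. By (3), at least $\delta N$ of them lie outside the reserve.

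*Choosing sets of users.* Form $k_1$ disjoint groups of $\lfloor\delta N/k_1\rfloor$ unused users outside the reserve. Apply Lemma 2, with parameter $\eta$, to these groups together with $A_{h+1},\dots,A_{5h}$. The reserve sets are shrunk for this part only.

Each shrunken group has a vector of $4h$ colors, one for each shrunken reserve set. At least $r(L)$ groups have the same vector, and we apply Ramsey's theorem to them. Also, some color appears at least $h$ times in their common vector.

We obtain groups $Z_1,\dots,Z_L$ and shrunken reserve sets $A'_1,\dots,A'_h$, the latter in their original order, for which the following pairs are $\eta$-dense. The first two rows are inherited from Step 2.

| Pair | Indices | Color |
|---|---|---|
| $(A_i,A'_{i'})$ | $i,i'\le h$ | $(\alpha,\beta)$ |
| $(A'_i,A'_{i'})$ | $i<i'\le h$ | $(\alpha,\beta)$ |
| $(A'_i,Z_{i'})$ | $i\le h,\ i'\le L$ | $(\gamma_j,\varphi_j)$ |
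| $(Z_i,Z_{i'})$ | $i<i'\le L$ | $(\alpha_j,\beta_j)$ |

*The collar.* Apply Lemma 1 with
$$O=V\setminus P_j,\qquad R=P_j\cap B(S_0,d+1),\qquad \text{values }(\beta,\alpha,\beta,\gamma_j).$$
This gives the collar $C_j\subseteq P_j\cap B(X,4w)$. It contains every seat of $P_j$ that is close to a core seat.

*The body.* Apply Lemma 1 with $O=(V\setminus P_j)\cup C_j$ and values $(\varphi_j,\alpha_j,\beta_j,\alpha_j)$. Here $R$ consists of the seats of $P_j\setminus C_j$ outside all the balls $B(p,2w)$. This gives the body $S_j$.

The remaining seats of $P_j$ form the cavities $Y_p=B(p,2w)\setminus S_j$, one for each center in $P_j$. Since $S_j\subseteq B(R,w)$, we have
$$B(p,w)\subseteq Y_p.\tag{4}$$

*The constraints.* Add the collar and body seats to the constraint graph. Attach $A'_i$ to collar seats of level $i$, and $Z_i$ to body seats of level $i$. Join each new seat to all core, collar and body seats close to it.

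For each pair of cavities $Y,Y'$, add $|Y|+|Y'|-1\le2\kappa$ further vertices, attached to $Z_{h+1},Z_{h+2},\dots$ respectively. Join them to each other and to every body seat close to a seat of $Y\cup Y'$. The users assigned to them will form the pair's team.

Every new edge receives the color given by the table. No new edge meets an assigned vertex. All degrees, including those of core seats, stay at most $2\kappa+2\kappa^2\le D$.

*Assigning users.* Assign all new vertices using Lemma 3. Its hypothesis holds for each $Z_i$, because the number of used members of $Z_i$ is at most
$$|P_j|\le2\theta N=\eta\,\frac{c_1\delta N}{2k_1}\le\eta|Z_i|.$$
Before Step 6, reserve users are assigned only to seats of $B(X,4w)$. At most $\kappa\varepsilon N$ of them are therefore used. By (2), this is at most $\eta|A'_i|$, so the hypothesis holds for $A'_i$ as well.

#### 5) Filling the core

After all parts are processed, assign the core seats using Lemma 3. Its hypothesis again follows from (2). Every seat outside the cavities is now occupied, and every pair of cavities has a team. Exactly $M$ users remain.

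#### 6) Absorbing the remaining users

Give one remaining user to each pair as its guest. Consider a pair $Y=Y_p$ and $Y'$, labeled so that $|Y|\le|Y'|$.

Starting at $p$, move to a seat of strictly larger degree within distance $d$ for as long as possible. After at most $\Delta$ moves we reach a seat $p^*$ whose degree is largest in $B(p^*,d)$. By (4),
$$B(p^*,d+1)\subseteq Y.\tag{5}$$

Place the guest at $p^*$. The team has at least $2|Y|-1$ members, so the guest gives the same value to some $|Y|-1$ of them. Send these members to $Y$ and the other $|Y'|$ members to $Y'$. By (5) and the choice of $p^*$, the guest cannot gain from a swap within distance $d$, however the team is seated.

In each cavity, let the team members choose seats in increasing order of the indices of their sets $Z_i$. Each member values all later members at $\alpha_j$. Every neighbor of a cavity seat is either in that cavity or already occupied. A member can therefore compute the final utility that each vacant seat would give her, and she takes a best one. She cannot gain by swapping with a later member of her cavity.

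Thus no two seats of one cavity at distance at most $d$ block.

#### 7) Verifying stability

We check (1) for each application of Lemma 1.

- Every non-core seat close to a core seat is in a collar. The core user values its occupant at $\alpha$.
- A collar user values close core users at $\beta$ and close body users at $\gamma_j$. No cavity seat is close to her.
- A body user values close collar users at $\varphi_j$ and close team members at $\alpha_j$. No core seat is close to her, and by (5) no guest is.

Within each of these regions, the required colors give the values prescribed by the levels. Seats in other parts are not close to collar or body seats. Hence (1) holds in every application.

Now take two seats at distance at most $d$. If either is in the core, Lemma 1 shows that they do not block. Otherwise they lie in the same part. If either is in the collar, use Lemma 1 for the collar. Failing that, if either is in the body, use it for the body. In the remaining case they lie in the same cavity, and Step 6 applies.

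The configuration is $d$-stable. The construction makes $O(N)$ calls to the lemmas, and its other steps are greedy, so it runs in polynomial time. ∎

## V. Analysis of Expanding Graphs

### A. Failure on expanders

**Theorem 2.** *For all $\Delta$ and $\sigma$ there are $d$ and $K$ such that no $\sigma$-expander with maximum degree at most $\Delta$ and at least $K$ seats is $d$-safe.*

We divide the users into a bounded number of classes. Expansion forces many users to sit next to a member of another class whom they do not approve of. It also forces two such users with compatible demands to sit near each other.

A *type* over $\{1,\dots,K\}$ is a pair $(i,T)$ with $i\notin T$ and $1\le|T|\le\Delta$. Its *support* is $\{i\}\cup T$. There are at most $K^{\Delta+1}$ types. Given a tournament on $\{1,\dots,K\}$, two types $(i,T)$ and $(i',T')$ with disjoint supports *cross* if $i$ beats every element of $T'$ and $i'$ beats every element of $T$.

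**Lemma 4.** *For fixed $\Delta$ and $\zeta>0$, and all sufficiently large $K$, there is a tournament in which any $\lceil\zeta K\rceil$ types with pairwise disjoint supports include two that cross.*

*Proof of Theorem 2.* Apply Lemma 4 with $K\ge4$ and
$$\zeta=\frac{\sigma}{8\Delta^2(\Delta+1)^2}.$$
Divide the users into $K$ classes of size at most $2N/K$. Set $\mu(u,u')=1$ exactly when the class of $u$ beats the class of $u'$. In particular, values within a class are zero. Fix any configuration.

*1) Frustrated seats.* Expansion, applied to the seats of each class, gives at least $\sigma N/2$ edges joining different classes. On each such edge, one user values the other at zero. Call her seat *frustrated*. There are at least $\sigma N/(2\Delta)$ frustrated seats.

For some $t\in\{1,\dots,\Delta\}$, at least $\sigma N/(2\Delta^2)$ frustrated seats have exactly $t$ neighbors outside their own class. We consider only these seats. Each gives its user utility at most $t-1$. Its type $(i,T)$ records its own class and the other classes among its neighbors.

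*2) Frequent types.* Put $\tau=\sigma/(4\Delta^2K^{\Delta+1})$. Call a type *frequent* if at least $\tau N$ of these seats have it. Frequent types account for at least $\sigma N/(4\Delta^2)$ seats.

Take a maximal family of frequent types with pairwise disjoint supports, and let $m$ be its size. Its supports contain at most $m(\Delta+1)$ classes. By maximality, every seat of a frequent type holds, or is adjacent to, a user from one of these classes. Therefore
$$\frac{\sigma N}{4\Delta^2}\le m(\Delta+1)^2\,\frac{2N}{K},$$
so $m\ge\zeta K$. Two types in the family cross.

Take any seat of the first type and any seat of the second. They are not adjacent, since the supports are disjoint. After an exchange, each user approves of at least $t$ of her new neighbors. The two seats block.

*3) Bounding the distance.* Let $s=\lceil\log(1/\tau)/\log(1+\sigma)\rceil$. By expansion, more than $N/2$ seats lie within distance $s$ of any set of at least $\tau N$ seats. Some seat of the first type is therefore within distance $2s$ of some seat of the second. Take $d=2s$. ∎

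### B. The characterization

A class of graphs is *hereditary* if it is closed under taking induced subgraphs.

**Theorem 3.** *For a hereditary class $\mathcal G$ of graphs of bounded maximum degree, the following are equivalent.*

*(a) For every $d$, all sufficiently large members of $\mathcal G$ are $d$-safe.*

*(b) For every $\sigma$, the $\sigma$-expanders in $\mathcal G$ have bounded size.*

*(c) For every $\varepsilon$, all sufficiently large members of $\mathcal G$ are $\varepsilon$-separable.*

*Proof.* Theorem 1 gives (c)⇒(a), and Theorem 2 gives (a)⇒(b). The implication (b)⇒(c) is known (see [13]), and we include the short argument.

Set $\sigma=\varepsilon/\lceil\log_2(1/\varepsilon)\rceil$. Start with $X=\emptyset$ and the single piece $V$. For large $N$, no piece $W$ with $|W|>\varepsilon N$ induces a $\sigma$-expander. Such a piece has a nonempty subset $T$ with $|T|\le|W|/2$ and fewer than $\sigma|T|$ neighbors in $W\setminus T$. Move these neighbors to $X$, replace $W$ by $T$ and the remainder, and charge $\sigma$ to each seat of $T$.

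Repeat until all pieces have at most $\varepsilon N$ seats. A seat's piece at least halves whenever the seat is charged, so each seat is charged at most $\lceil\log_2(1/\varepsilon)\rceil$ times. Hence $|X|\le\varepsilon N$. ∎

Graphs excluding a fixed minor have balanced separators of size $O(\sqrt N)$ [14], so they satisfy (b). Subgraphs of a grid of fixed dimension satisfy (c): delete a suitably shifted family of widely spaced coordinate hyperplanes. Thus, for fixed $\Delta$ and $d$, all but finitely many trees, planar graphs and grids of maximum degree at most $\Delta$ are $d$-safe.

## VI. Discussion

For hereditary classes of bounded degree, we have determined when all large members guarantee stability at every fixed range. Neither the restriction on size nor the restriction on range can be dropped. The examples of [5] show that the cycle of length five is not $2$-safe, and that long cycles can be unstable under unrestricted swaps.

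Some cases of the question in [6] remain open. The range in Theorem 2 is a large constant, so that theorem does not decide whether large bounded-degree expanders are $1$-safe. We do not treat unbounded degrees. The size threshold in Theorem 1 is very large, and the result gives no guarantee for networks of practical size.

Binary values are essential to our proof of Lemma 1, which uses the fact that two of $\alpha,\beta,\gamma$ coincide. It would be interesting to allow more values. It would also be interesting to reach a stable configuration through a distributed learning protocol of the kind developed in [1].

## Appendix: Proofs of Lemmas from Sections IV and V

### A. Proof of Lemma 1

For $S\subseteq V\setminus O$ and $x\notin O$, define the score
$$g_S(x)=\varphi|\Gamma(x)\cap O|+\beta|\Gamma(x)\cap S|+\gamma|\Gamma(x)\setminus(O\cup S)|.$$
It is an integer between $0$ and $\Delta$. At least one of the following cases applies.

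**Case 1: $\alpha=\beta$.** Define the bonus and the tilted potential by
$$
\lambda(x)=1-\frac{\min\{\operatorname{dist}(x,R),\,w+1\}}{d+1},
$$
$$
\Phi(S)=\sum_{x\in S}\bigl(g_\emptyset(x)+\lambda(x)\bigr)+(\beta-\gamma)\,e(S),
$$
where $e(S)$ counts the edges inside $S$. Adding a seat $x$ to $S$ changes $\Phi$ by $g_S(x)+\lambda(x)$.

Start from $S=\emptyset$. Add, delete or replace one seat, always staying outside $O$, as long as this increases $\Phi$. The quantity $(d+1)\Phi$ is an integer of absolute value $O(N)$, so the process stops after $O(N)$ steps.

On $R$ we have $\lambda=1$, so adding a missing seat of $R$ would increase $\Phi$. Outside $B(R,w)$ we have $\lambda<-\Delta$, so deleting such a seat would increase $\Phi$. The final set therefore satisfies $R\subseteq S\subseteq B(R,w)\setminus O$. Choose levels greedily so that close seats have different levels. This uses a bounded number of levels.

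Assume (1), and let $x\in S$ and $x'\notin O$ be at distance at most $d$.

If $x'\in S$, a swap exchanges the utilities $g_S(x)$ and $g_S(x')$, so the users cannot both gain.

If $x'\notin S$, put $S'=S\setminus\{x\}$. A swap changes the utility of the user at $x$ from $g_{S'}(x)$ to $g_{S'}(x')$. This holds for adjacent seats too, since she values the new occupant of $x$ at $\gamma$. If she gained, then
$$
\Phi(S'\cup\{x'\})-\Phi(S)
=g_{S'}(x')-g_{S'}(x)+\lambda(x')-\lambda(x)
\ge1-\frac d{d+1}>0.
$$
This contradicts the stopping rule.

**Case 2: $\alpha=\gamma$.** Call the seats of $R$ *roots*. Partition them greedily into a bounded number of batches, so that roots in the same batch are at distance greater than $2d\Delta+d+1$. Start from $S=\emptyset$, and call a seat *vacant* if it is outside $O\cup S$.

Process the roots batch by batch. While the current root is vacant, do the following:

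1. Start at the root.
2. Move to a vacant seat of strictly larger score within distance $d$, for as long as possible.
3. Add the seat reached to $S$.

Each walk has at most $\Delta$ moves. The seats added for a root thus lie within distance $d\Delta\le w$ of it, and their number is bounded. At the end, $R\subseteq S\subseteq B(R,w)\setminus O$.

Give the $i$-th seat added for a root in batch $b$ the level $(b,i)$, and order the levels lexicographically. Their number is bounded in terms of $\Delta$ and $d$. Two close seats of $S$ come either from the same root or from different batches. Their levels therefore differ and agree with the order in which they were added.

Assume (1), and let $x\in S$ and $x'\notin O$ be at distance at most $d$. If both are in $S$, label them so that $x$ was added first. Let $S'$ be the set just before $x$ was added. The user at $x$ values close users in $O$ at $\varphi$, those in $S'$ at $\beta$, and all other close users at $\alpha=\gamma$. Her utility is $g_{S'}(x)$, and after the swap it would be $g_{S'}(x')$. The walk stopped at $x$ while $x'$ was vacant, so she does not gain.

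**Case 3: $\beta=\gamma$.** Apply Case 2 with $\alpha$ and $\beta$ interchanged, and reverse the order of the levels. ∎

### B. Proof of Lemma 2

For the running time we use a theorem of Alon and Naor [15]. It gives an absolute constant $a\in(0,1]$ and a deterministic polynomial algorithm with the following guarantee. Given a rational matrix, it finds a submatrix whose sum has absolute value at least $a$ times the largest absolute sum of any submatrix. For existence alone, exhaustive search with $a=1$ suffices.

First consider two sets $A,A'$. Fix a color whose density $\rho$ in $A\times A'$ is at least $1/4$. The *excess* of a rectangle $T\times T'$ is its number of pairs of that color minus $\rho|T||T'|$. Put $\xi=a\eta^2/16$, and use the algorithm to find a rectangle of approximately maximal absolute excess.

Suppose its absolute excess is less than $2\xi|A||A'|$. Then every rectangle has absolute excess less than $\eta^2|A||A'|/8$. Rectangles with both relative side lengths at least $\eta$ have density at least $\rho-1/8\ge1/8$, so the pair is $\eta$-dense.

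Otherwise, split the complement of the rectangle into two rectangles. The three excesses sum to zero, so one of them is at least $\xi|A||A'|$. The corresponding rectangle has density at least $\rho+\xi$, and both its relative side lengths are at least $\xi$. Replace $A,A'$ by its sides and repeat with the same color. There are at most $1/\xi$ replacements, so each set retains a fraction at least $\xi^{1/\xi}$.

For $k$ sets, use induction on the number of pairs to be treated. Let $c'$ be the constant for all pairs but the first, with parameter $\eta$. Make the first pair $\eta c'$-dense, and then treat the others. The first pair remains $\eta$-dense. ∎

### C. Proof of Lemma 3

Let $y$ be an unassigned neighbor of $x$, with candidate set $T_y$. Then $|T_y|\ge8^{-D}|A(y)|\ge\eta|A(y)|$. By density, fewer than $\eta|A(x)|$ members of $A(x)$ have the required color with fewer than $|T_y|/8$ members of $T_y$.

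Exclude these users for every such $y$, and exclude all used users. This removes at most $(D+1)\eta|A(x)|$ members of $A(x)$. The vertex $x$ has at least $8^{-D}|A(x)|=(D+2)\eta|A(x)|$ candidates, so one remains. Assigning her to $x$ preserves goodness. ∎

### D. Proof of Lemma 4

Orient all pairs independently and uniformly at random, and put $m=\lceil\zeta K\rceil$. Two types with disjoint supports cross when at most $2\Delta$ distinct pairs have prescribed orientations. This has probability at least $4^{-\Delta}$.

In a family with pairwise disjoint supports, different pairs of types involve disjoint sets of arcs, so these events are independent. The probability that some such family of size $m$ has no crossing pair is at most
$$K^{(\Delta+1)m}\bigl(1-4^{-\Delta}\bigr)^{m(m-1)/2}.$$
This tends to zero as $K$ grows. ∎
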